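# Sampling the Correlation Clustering LP: A Ruzsa–Szemerédi Threshold and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Shihab, Akter, and Sharma showed that $\tilde O(n/\varepsilon^2)$ weighted edge samples preserve the cost of every clustering to within $\varepsilon W$, where $W$ is the total weight. We determine how many samples preserve the optimal value of the metric LP to the same accuracy, for fixed small $\varepsilon$. First, on unweighted graphs that need not be complete, the answer is $\Theta(\mathrm{rs}(n))$. Here $\mathrm{rs}(n)$ is the Ruzsa–Szemerédi function, which is both $n^{2-o(1)}$ and $o(n^2)$. When the sample size is well above $n^{3/2}$ and well below $\mathrm{rs}(n)$, exactly half of the LP value survives in the worst case, up to the additive error, and both ends of this range are tight. Second, for arbitrary weights, the surviving fraction jumps from $1/(2j+1)$ to $1/(2j-1)$ at the extremal number of edges in a bipartite graph of girth greater than $2j$. These lower bounds also hold for independent importance sampling with any scores. Third, every estimator that receives $W$ and uniformly random edges of an unweighted instance needs $\Omega(\mathrm{rs}(n)/\log^5 n)$ samples to approximate the LP value within a small constant times $W$.

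## 1 Introduction

Correlation clustering (CC) [5] partitions a signed graph so as to minimize the weight of positive edges between clusters and negative edges within them. Its metric LP is the usual starting point for rounding, and the LP value is the usual certificate that a clustering is nearly optimal [10]. Shihab, Akter, and Sharma [17] ask which parts of this LP-based approach can be sparsified. They prove that clusterings have VC dimension $n-1$, so a near-linear edge sample preserves all integral costs. Their sparse rounding algorithm still starts from an LP solution for the full instance.

This paper asks whether their edge coreset can also replace the full instance in the LP: *how many sampled edges preserve the LP value?* For unweighted graphs the answer is, up to a constant factor, a classical extremal function. Let $\mathrm{rs}(n)$ be the largest number of triangles in an $n$-vertex graph in which every edge lies in exactly one triangle. Its order of growth is a long-standing problem, and the classical bounds [7, 11, 16] are
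$$n^2e^{-O(\sqrt{\log n})}\le \mathrm{rs}(n)\le n^2e^{-\Omega(\log^* n)}.$$
Thus the NP-hard optimum is preserved by a near-linear sample, while its polynomial-time relaxation needs an almost quadratic one.

**Contributions.** All results concern additive error $\varepsilon W$ with $\varepsilon$ fixed. Table 1 lists the thresholds.

- **Hard instances for edge sampling (Section 3).** Three constructions have an exact LP, yet sampling reduces its value by a factor of $2$, $3$, or $2j+1$ (Theorem 3.2). They are built from standard extremal graphs and defeat every choice of importance scores.
- **Matching upper bounds (Section 4).** All three constructions are optimal up to constant factors in the sample size (Theorem 4.1). Uniform convergence cannot prove this. The main new step splices any $\kappa_k\,\mathrm{rs}(n)$ edge-disjoint $k$-cycles into a closed walk of length $k$ whose edges come from different cycles. A known halving argument then turns this extremal statement into a sampling bound.
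- **A lower bound for all estimators (Section 5).** On unweighted instances, no other use of uniformly sampled edges improves on solving the sampled LP by more than a polylogarithmic factor (Theorem 5.1). The proof places a standard moment-matching construction inside a Ruzsa–Szemerédi graph.

Table 1: Fraction of the LP value retained in expectation by $m$ samples, up to additive error $\varepsilon W$. The constant $\kappa$ depends on $\varepsilon$ and $j$. The girth function $g_j$ is defined in Section 2.

| Weights | Threshold $\tau$ | Every instance, $m\ge\kappa\tau$ | Some instance, $m\le\tau/\kappa$ |
|---|---|---|---|
| $\{0,1\}$ | $\mathrm{rs}(n)$ | $1$ | at most $1/2$ |
| $\{0,1\}$ | $n^{3/2}$ | at least $1/2$ | at most $1/3$ |
| arbitrary | $g_j(n)$, $j\ge1$ | at least $1/(2j-1)$ | at most $1/(2j+1)$ |

The closest earlier work is by Barak, Hardt, Holenstein, and Steurer [6]. They show that subsampling preserves basic semidefinite relaxations but can destroy the value of LPs with triangle inequalities. Poljak and Tuza [14] and Avis and Umemoto [4] analyze related max-cut LPs on sparse and dense random graphs. To our knowledge, the worst-case thresholds over all unweighted or all weighted instances have not been determined before.

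Several of our tools have close precedents. Bodwin [9] bounds distance preservers using the Ruzsa–Szemerédi theorem, and two of our detour arguments adapt additive and multiplicative spanners [1, 3]. Those constructions choose which edges to keep, whereas here the edges are random and must also carry a flow. The halving argument is from Alon, Hanneke, Holzman, and Moran [2], and a related covering lemma appears in Kerr and Li [13]. Section 5 follows the moment-matching method of Raskhodnikova, Ron, Shpilka, and Smith [15], with a variant of Špalek's dual polynomial [18].

## 2 Preliminaries

An instance $G$ gives each pair $e$ of an $n$-vertex set $V$ a sign and a weight $w_e\ge0$. Its edges are the pairs in $E=\{e:w_e>0\}$, and $W=\sum_e w_e>0$. It is *unweighted* if all weights lie in $\{0,1\}$. It is *$\Lambda$-balanced* if its nonzero weights are within a factor $\Lambda$ of each other. Throughout, $n\ge3$.

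Let $\mathcal M$ be the set of pseudometrics on $V$ with values in $[0,1]$. Put $c_e(x)=x_e$ for positive $e$ and $c_e(x)=1-x_e$ for negative $e$. The LP value is
$$\mathrm{LP}(G)=\min_{x\in\mathcal M}\sum_e w_ec_e(x)\le \mathrm{OPT}(G).$$

The coreset $H_m$ of [17] consists of $m$ independent draws from the distribution $w/W$, each receiving weight $W/m$. Evaluating an optimal solution for $G$ on the sample gives $\mathbb E\,\mathrm{LP}(H_m)\le\mathrm{LP}(G)$. Changing one draw changes $\mathrm{LP}(H_m)$ by at most $W/m$, so McDiarmid's inequality gives
$$\Pr\big[|\mathrm{LP}(H_m)-\mathbb E\,\mathrm{LP}(H_m)|>\varepsilon W\big]\le2e^{-2\varepsilon^2m}.\tag{1}$$

Let $g_j(n)$ be the largest number of edges in a bipartite graph with $n$ vertices per side and no cycle of length at most $2j$. Then $g_1(n)=n^2$ and $g_j(n)=O(n^{1+1/j})$, and this order is attained for $j=2,3,5$ [12]. Passing to a random vertex subset shows that scaling $n$ by a constant changes $\mathrm{rs}(n)$ and $g_j(n)$ by at most constant factors. A random three-coloring shows that some *tripartite* $n$-vertex graph, with each edge in exactly one triangle, has at least $\frac29\mathrm{rs}(n)$ triangles.

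A *bad cycle* is a cycle in $E$ with exactly one negative edge. The following duality is standard.

**Lemma 2.1** (Cycle packing). *$\mathrm{LP}(G)$ is the maximum of $\sum_Cf_C$ over nonnegative weights on bad cycles with $\sum_{C\ni e}f_C\le w_e$ for all $e$.*

*Proof.* The dual of the packing problem minimizes $\sum_e w_ey_e$ over $y\ge0$ having sum at least $1$ on each bad cycle. Every $x\in\mathcal M$ gives such a vector, namely $y_e=c_e(x)$. Conversely, given $y$, let $x$ be the shortest-path distance along positive edges with lengths $y$, truncated at $1$. Then $c_e(x)\le y_e$ for all $e\in E$. □

**Example 2.2** (Uniform convergence fails). Take an unweighted instance with only positive edges. Set $x_e=1/2$ on sampled pairs and $x_e=1$ on all other pairs. This point is feasible. It costs $W/2$ on the sample and at least $W-m/2$ on $G$. Preserving the cost of every feasible point can therefore require $\Omega(n^2)$ samples, which is more than $\mathrm{rs}(n)$.

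## 3 Lower Bounds for Edge Sampling

The lower bounds apply to a larger class of samplers than $H_m$.

**Definition 3.1** (Sampler). A *sampler with budget $m$* outputs an instance $H$ with the same signs and random weights $w'\ge0$ such that $\mathbb E w'_e=w_e$, $\sum_e\Pr[w'_e>0]\le m$, and
$$\mathbb E\big[w'_e\mathbf 1\{w'_f>0\}\big]\le w_e\Pr[w'_f>0]\qquad(e\ne f).$$

This covers $m$ independent draws from any distribution with support $E$, using inverse-probability weights. It also covers keeping edges independently with arbitrary positive probabilities, as in cut sparsification [8].

**Theorem 3.2** (Three hard instances). *In each case below there is an $n$-vertex instance with $\mathrm{LP}(G)=\mathrm{OPT}(G)=W/3=N$ on which every sampler with budget $m$ satisfies*
$$\mathbb E\,\mathrm{LP}(H)\le N/\alpha+m.$$

1. *$G$ is unweighted, $N=\Omega(\mathrm{rs}(n))$, and $\alpha=2$.*
2. *$G$ is unweighted, $N=\Omega(n^{3/2})$, and $\alpha=3$.*
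3. *$G$ is weighted, $N=\Omega(g_j(n))$, and $\alpha=2j+1$, for any given $j\ge1$.*

*Proof.* Each instance is a sum of $N$ unit-weight triangles $abc$ with $a\in V_1$, $b\in V_2$, and $c\in V_3$. The edges $ab$ and $bc$ are positive and $ac$ is negative. Different triangles have different edges $ab$ and different edges $ac$. Lemma 2.1 gives $\mathrm{LP}(G)\ge N$, and a single cluster costs $N$.

We will give the positive edges lengths $y$ with $\sum_e w_ey_e=N/\alpha$ and the following property: for each of the triangles $abc$, every positive $a$–$c$ path avoiding $ab$ has length at least $1$.

Given such lengths, let $x$ be the truncated shortest-path distance along the *retained* positive edges. The expected cost of the positive edges is at most $N/\alpha$. The edge $ac$ costs nothing unless $ab$ is retained. By Definition 3.1, the expected cost of the negative edges is at most $\sum_{ab}\Pr[w'_{ab}>0]\le m$.

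*Case 1.* Take a tripartite graph with $N\ge\frac29\mathrm{rs}(n)$ triangles and each edge in exactly one triangle. Set $y=1/4$. Every positive $a$–$c$ path has an even number of edges, and $abc$ is the only one with two.

*Case 2.* Let $q=\lfloor\sqrt{n/3}\rfloor$, and let each part be a copy of $[q]^2$. For every $(i,j,l)\in[q]^3$, take the triangle $a=(i,l)$, $b=(i,j)$, $c=(j,l)$. These $q^3$ triangles are edge-disjoint. Set $y=1/3$ between $V_1$ and $V_2$, and $y=0$ between $V_2$ and $V_3$. A positive $a$–$c$ path uses an odd number of edges of the first kind. Edges of the second kind preserve $j$, so a path using only one edge of the first kind must use $ab$.

*Case 3.* Take an extremal graph $F$ for $g_j(\lfloor n/3\rfloor)$ on $V_1\cup V_2$. Give each $b\in V_2$ a private partner $b'\in V_3$, and take the triangle $abb'$ for every $ab\in F$. The edge $bb'$ then has weight $\deg_F(b)$. Set $y=1/(2j+1)$ on $F$ and $y=0$ elsewhere. Any detour around $ab$ in $F$ has at least $2j+1$ edges. □

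## 4 Matching Upper Bounds

No instance needs substantially more samples than these three.

**Theorem 4.1** (Preserving the LP value). *Fix $\varepsilon\in(0,1)$, $\Lambda\ge1$, and $j\ge1$. There is $\kappa=\kappa(\varepsilon,\Lambda,j)$ such that*
$$\mathbb E\,\mathrm{LP}(H_m)\ge\mathrm{LP}(G)/\alpha-\varepsilon W$$
*in each of the following cases.*

1. *$G$ is $\Lambda$-balanced, $m\ge\kappa\,\mathrm{rs}(n)$, and $\alpha=1$.*
2. *$G$ is $\Lambda$-balanced, $m\ge\kappa n^{3/2}$, and $\alpha=2$.*
3. *$G$ is arbitrary, $m\ge\kappa g_j(n)$, and $\alpha=2j-1$.*

Together with Theorem 3.2, this proves Table 1 and the following exact order.

**Corollary 4.2** (Ruzsa–Szemerédi threshold). *Fix $0<\varepsilon<1/6$. The least $m$ such that $\mathbb E\,\mathrm{LP}(H_m)\ge\mathrm{LP}(G)-\varepsilon W$ for every unweighted $n$-vertex instance is $\Theta_\varepsilon(\mathrm{rs}(n))$.*

*Proof.* The upper bound is Theorem 4.1(1). On the instance of Theorem 3.2(1), the guarantee forces $m\ge(1/2-3\varepsilon)N$. □

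To prove Theorem 4.1, we generate a sampled edge by drawing a cycle from an optimal packing and then one of its edges. Every feasible $x$ pays at least $1$ on each cycle. The difficulty is that $x$ is chosen after the sample and can move this cost onto unsampled edges. The next definition measures that freedom.

Write a bad $k$-cycle as $(v_0,\dots,v_{k-1})$, with indices in $\mathbb Z_k$. Its *slot* $r$ is the ordered pair $(v_{r-1},v_r)$, and slot $0$ is the negative edge. For a list $C_1,\dots,C_M$ of bad $k$-cycles, possibly with repetitions, let $c_{i,r}(x)$ be the cost of slot $r$ of $C_i$.

**Definition 4.3** (Shattering and rigidity). For $t\in[0,1]^k$, a set $J\subseteq[M]$ is *$t$-shattered* if for every $\sigma:J\to\mathbb Z_k$ there is $x\in\mathcal M$ with $c_{i,\sigma(i)}(x)\le t_{\sigma(i)}$ for all $i\in J$. The list is *$(\alpha,R)$-rigid* if, whenever $\sum_rt_r<1/\alpha$, every $t$-shattered set has size at most $R$.

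**Lemma 4.4** (Rigid lists keep their cost). *For every $k\ge3$ and $\eta>0$ there is $\delta>0$ with the following property. If a list of $M$ bad $k$-cycles is $(\alpha,R)$-rigid with $\alpha,R\ge1$, and $\sigma_1,\dots,\sigma_M$ are independent uniform slots, then*
$$\mathbb E\min_{x\in\mathcal M}\sum_i c_{i,\sigma_i}(x)\ge\frac{M}{\alpha k}-\eta M-\frac R\delta.$$

The proof (Appendix A) builds a small family of cost profiles, one of which lower-bounds any given $x$ on almost all cycles. Concentration is then needed only over this family.

**Lemma 4.5** (Extremal bounds on rigidity). *Consider a list of bad $k$-cycles on $n$ vertices.*

1. *If the cycles are edge-disjoint, the list is $(1,\,6^k\mathrm{rs}(3n))$-rigid.*
2. *If the cycles are edge-disjoint, the list is $(2,\,2kn^{3/2})$-rigid.*
3. *For every $j\ge1$, the list is $(2j-1,\,(4j)^kg_j(n))$-rigid.*

In each case (Appendix B), a large set of cycles contains a short closed walk with one negative edge that uses at most one slot from each cycle. Shattering would make all those slots cheap at once, contradicting the triangle inequality. Appendix C derives Theorem 4.1 from the two lemmas.

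## 5 Lower Bound for Arbitrary Estimators

Theorem 3.2 leaves open whether the bias of the sampled LP can be corrected. The next result shows that the sample lacks the information needed to do so.

**Theorem 5.1** (Estimation lower bound). *There is an absolute $\varepsilon_0>0$ with the following property. Suppose an algorithm receives $n$, $W$, and $m$ independent uniform edges of $G$ with their signs. If it estimates $\mathrm{LP}(G)$ within $\varepsilon_0W$ with probability at least $2/3$ on every unweighted $n$-vertex instance, then*
$$m=\Omega\big(\mathrm{rs}(n)/\log^5n\big).$$

By Theorem 4.1 and (1), solving the sampled LP achieves this guarantee with $O(\mathrm{rs}(n))$ samples.

The proof (Appendix D) replaces each triangle of a Ruzsa–Szemerédi graph by a block containing a random number of negative perfect matchings. Under one distribution every block has a matching. Under the other, a constant fraction have none, which lowers the LP value. The two counts agree in their first $\Theta(\log n)$ moments, so a few observations per block cannot tell them apart.

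## 6 Limitations and Conclusion

The thresholds are tight in $n$ for fixed $\varepsilon$. The constants in our upper bounds are superpolynomial in $1/\varepsilon$ and have not been optimized. The hard instances contain zero-weight pairs, so they give no lower bound for complete unit-weight graphs. Theorem 3.2 does not cover correlated schemes that retain whole cycles, and Theorem 5.1 does not cover adaptive queries. We also do not determine the exact surviving fraction for unweighted graphs below $n^{3/2}$ samples.

Within these models, the near-linear coreset theorem of [17] does not extend to the metric LP. For fixed small $\varepsilon$, the sample size it would need is $\Theta(\mathrm{rs}(n))$ on unweighted graphs and $\Theta(n^2)$ with arbitrary weights. Any asymptotic improvement to the upper or lower bound in the unweighted case is the same improvement for the Ruzsa–Szemerédi problem.

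## A Proof That Rigid Lists Keep Their Cost

*Proof of Lemma 4.4.* We may assume $R\le\delta M$, since otherwise the right side is negative. Let $h$ be the binary entropy function in nats. For $\beta\le1/2$, an $M$-element set has at most $e^{h(\beta)M}$ subsets of size at most $\beta M$. We will choose $\delta\le1/2$ small enough that $\beta:=kh(\delta)\le1/2$.

*One threshold vector.* Fix $t$ with $\sum_rt_r<1/\alpha$. For $X\subseteq\mathcal M$, let $\mathcal S_i(X)$ be the family of subsets of $\{i,\dots,M\}$ that are $t$-shattered using only points of $X$. The empty set belongs to this family exactly when $X\neq\emptyset$.

At index $i$, put $X_r=\{x\in X:c_{i,r}(x)\le t_r\}$. A set $J$ in some $\mathcal S_{i+1}(X_r)$ belongs to $\mathcal S_i(X)$. If $J$ lies in all $k$ of these families, then $J\cup\{i\}$ also belongs to $\mathcal S_i(X)$. Hence
$$\sum_r|\mathcal S_{i+1}(X_r)|\le(k-1)|\mathcal S_i(X)|.\tag{2}$$

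Given $x\in\mathcal M$, start with $X=\mathcal M$ and scan $i=1,\dots,M$. Let $r_i$ be the least $r$ minimizing $|\mathcal S_{i+1}(X_r)|$. If $x\in X_{r_i}$, call $i$ a *mistake* and replace $X$ by $X_{r_i}$. Otherwise $c_{i,r_i}(x)>t_{r_i}$, and we leave $X$ unchanged.

By rigidity, $|\mathcal S_i(X)|$ starts at no more than $e^{h(\delta)M}$. It never increases, and it stays positive because $x\in X$. By (2), each mistake multiplies it by at most $1-1/k$. So there are at most $\beta M$ mistakes. The set of mistakes determines the whole scan, so at most $e^{h(\beta)M}$ sequences $(r_i)$ arise as $x$ varies.

*All threshold vectors.* Put $q=\lceil2/\eta\rceil$ and $Q=(q+1)^k$. Run the scan for every $t\in\{0,1/q,\dots,1\}^k$ with $\sum_rt_r<1/\alpha$, obtaining sequences $r_i(t)$. Define the *profile* of $x$ by
$$\lambda_{i,r}=\max\{t_r:r_i(t)=r\},\qquad\max\emptyset=0.$$
There are at most $e^{Qh(\beta)M}$ profiles, and the family of profiles does not depend on $\sigma$.

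For every $i$ we have $\sum_r\lambda_{i,r}\ge1/\alpha-k/q$. Otherwise $t=(\lambda_{i,r}+1/q)_r$ would be one of the scanned vectors, and $r=r_i(t)$ would give $\lambda_{i,r}\ge t_r$, a contradiction.

All but $Q\beta M$ indices are mistakes in none of the scans. At these indices, $c_{i,r}(x)\ge\lambda_{i,r}$ for every $r$. Therefore
$$\min_x\sum_ic_{i,\sigma_i}(x)\ge\min_\lambda\sum_i\lambda_{i,\sigma_i}-Q\beta M.$$
For each profile, the sum on the right has independent terms in $[0,1]$ and mean at least $M/(\alpha k)-M/q$. By the maximal inequality that follows from Hoeffding's lemma, the expected minimum over profiles is at least
$$\frac M{\alpha k}-\frac Mq-M\sqrt{Qh(\beta)/2}.$$
Choose $\delta$ so that $Q\beta+\sqrt{Qh(\beta)/2}\le\eta/2$. □

## B Proofs of the Rigidity Bounds

Call a closed walk *rainbow in $J$* if its steps are slots of distinct members of $J$ and exactly one step is a slot $0$. Slots may be traversed in either direction.

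Suppose $J$ is $t$-shattered and such a walk uses slot $r$ exactly $a_r$ times. Choose $\sigma$ to select the slots on the walk. For the resulting $x$, the triangle inequality says that their costs sum to at least $1$. Thus
$$\sum_ra_rt_r\ge1.\tag{3}$$

*Proof of Lemma 4.5(1).* Put $\rho=\mathrm{rs}(3n)$ and let $|J|>6^k\rho$. By (3), it suffices to find a rainbow walk using every slot once.

A *hybrid* is a cyclic sequence $(u_0,\dots,u_{k-1})$ together with a *source* $\phi(r)\in J$ for each $r$, such that $(u_{r-1},u_r)$ is slot $r$ of $C_{\phi(r)}$. We maintain a family of hybrids with pairwise disjoint source sets. It starts as the cycles of $J$, and we perform one round for each $r\in\mathbb Z_k$.

In round $r$, we claim that any subfamily of more than $\rho$ hybrids contains $P,P',P''$ with $P'\ne P$, $P''\ne P$, and
$$u'_{r-1}=u_{r-1},\qquad u'_r=u''_r,\qquad u''_{r+1}=u_{r+1}.\tag{4}$$
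The case $P'=P''$ is allowed.

To prove the claim, view each triple $(u_{r-1},u_r,u_{r+1})$ as a triangle on three disjoint copies of $V$. The sides $u_{r-1}u_r$ of these triangles are distinct, as are the sides $u_ru_{r+1}$, because the original cycles are edge-disjoint. Suppose (4) has no solution. Taking $P'=P''$ shows that the third sides $u_{r-1}u_{r+1}$ are also distinct. Any triangle in the union whose third side comes from $P$ must take another side from $P$, so it is the triangle of $P$. Thus every edge of the union lies in exactly one triangle. There are more than $\rho$ triangles, which contradicts the definition of $\rho$.

Given a solution of (4), form a new hybrid from $P$ by taking slot $r$ from $P'$ and slot $r+1$ from $P''$, with their sources. Put it in the next round's family, and remove $P,P',P''$ from the current one. Repeat until at most $\rho$ hybrids remain, and discard those. The new source sets are pairwise disjoint. A family of size $N\ge2\rho$ produces at least $(N-\rho)/3\ge N/6$ hybrids, so some hybrid survives all $k$ rounds.

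Call two slots *separated* if their sources differ in every hybrid of the family. Round $r$ separates slots $r$ and $r+1$ from all other slots. Separation persists in later rounds: two slots of a new hybrid come either from the same old hybrid or from hybrids with disjoint source sets. Finally, for distinct slots $a,b$, one of $\{a-1,a\}$ and $\{a,a+1\}$ excludes $b$, since $k\ge3$. The surviving hybrid therefore has $k$ distinct sources and is the required walk. □

*Proof of Lemma 4.5(2).* Let $J$ be $t$-shattered with $|J|>2kn^{3/2}$. Choose a positive slot $p$ minimizing $t_p$. There are at least two positive slots, so $2t_p\le\sum_rt_r$. We find a rainbow walk using slot $p$ at most three times and every other slot once. Then (3) gives $2\sum_rt_r\ge1$, as required.

The slots $p$ form a bipartite graph $F$ with $|J|$ distinct edges on two copies of $V$. For a left vertex $z$, let $J_z$ consist of the cycles in $J$ whose vertex $v_p$ satisfies $(z,v_p)\in F$. Then
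$$\sum_z|J_z|=\sum_{a\text{ on the right}}\deg_F(a)^2\ge|J|^2/n.$$
Hence some $z$ has $|J_z|>4k^2n$.

Remove from $J_z$ the at most $n$ cycles with $v_{p-1}=z$. Then, while some vertex occurs at a given position in between $1$ and $k$ remaining cycles, remove those cycles. This removes at most $k^2n$ more. The remaining family $J'$ is nonempty, and every vertex occurring at a position in $J'$ occurs there more than $k$ times.

Take slot $p$ of a member of $J'$, say $(b,a)$. Starting from $b$, walk backward through slots $p-1,p-2,\dots,p+1$ modulo $k$, using a new member of $J'$ at each step. The pruning makes this possible. The walk ends at a vertex $a'$ in position $p$ of a member of $J'$.

If $a'=a$, the slot $(b,a)$ closes the walk. Otherwise $(z,a')$ and $(z,a)$ are slots $p$ of two distinct cycles outside $J'$, and we close the walk along $a',z,a,b$. □

*Proof of Lemma 4.5(3).* Put $g=g_j(n)$ and let $|J|>(4j)^kg$. Initially all members of $J$ are active. In round $r=1,\dots,k-1$, view the slots $r$ of the active members as a bipartite multigraph on two copies of $V$.

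While more than $g$ edges remain, remove a cycle of length at most $2j$, counting two parallel edges as a cycle. One member represented on that cycle stays active for the next round. The others are retired and supply a detour of at most $2j-1$ edges around its slot $r$. Members left over at the end of the round are discarded.

From $N\ge2g$ active members, at least $(N-g)/(2j)\ge N/(4j)$ stay active. Some member therefore survives every round. Its negative slot and its detours form a rainbow walk, since each member is retired only once. Every slot is used at most $2j-1$ times, so (3) completes the proof. □

## C Proof of the Sampling Upper Bounds

*Proof of Theorem 4.1.* Let $L=\lceil4/\varepsilon\rceil$ and $\eta=\varepsilon/4$. Choose $\delta$ so that Lemma 4.4 holds for every $3\le k\le L$. Let $R$ be the bound in the relevant part of Lemma 4.5, evaluated at $k=L$.

Take an optimal packing $f$ from Lemma 2.1 and delete its cycles of length greater than $L$. Since $\sum_C|C|f_C\le W$, this loses at most $\varepsilon W/4$.

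Generate each draw as follows. With probability $|C|f_C/W$, select the cycle $C$ and then a uniform slot of $C$. With probability $(w_e-\sum_{C\ni e}f_C)/W$, select the edge $e$ directly. The resulting edge has law $w/W$. The selected cycles $C_i$ satisfy
$$\mathbb E\sum_i\frac1{|C_i|}=\frac mW\sum_Cf_C.$$

Suppose that, without looking at the chosen slots, we discard $B$ of the selected cycles and divide the rest into at most $Q$ lists. Suppose also that each list has a single cycle length and is $(\alpha,R)$-rigid. Costs are nonnegative, and the minimum of a sum is at least the sum of the minima. Applying Lemma 4.4 conditionally to each list gives
$$\frac{\mathbb E\,\mathrm{LP}(H_m)}W\ge\frac{\mathrm{LP}(G)}{\alpha W}-\frac\varepsilon2-\frac{\mathbb EB}m-\frac{QR}{\delta m}.\tag{5}$$

For part 3, divide the cycles by length. Then $B=0$ and $Q=L$, so $m\ge2LR/(\delta\varepsilon)$ suffices.

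For parts 1 and 2, first suppose $m\ge|E|/\varepsilon^2$. If $w'$ denotes the sampled weights, then
$$\mathbb E\|w'-w\|_1\le\sum_e\sqrt{Ww_e/m}\le W\sqrt{|E|/m}\le\varepsilon W.$$
Costs lie in $[0,1]$, so the claim follows in this case.

Now suppose $m<|E|/\varepsilon^2$. A given edge lies in the cycle selected by one draw with probability at most $Lw_e/W\le L\Lambda/|E|$. Each selected cycle therefore shares an edge with at most $L^2\Lambda/\varepsilon^2$ others in expectation.

Put $\chi=\lceil4L^2\Lambda/\varepsilon^3\rceil$, and discard every cycle that shares an edge with at least $\chi$ others. Markov's inequality gives $\mathbb EB\le\varepsilon m/4$. Greedy coloring divides the rest into $\chi$ edge-disjoint families. Dividing again by length gives at most $Q=L\chi$ lists to which Lemma 4.5 applies.

By (5), $m\ge4L\chi R/(\delta\varepsilon)$ suffices. Since $\mathrm{rs}(3n)=O(\mathrm{rs}(n))$, these are the stated bounds. □

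## D Full Proof of the Estimation Lower Bound

We first construct the two distributions for the number of matchings in a block.

**Lemma D.1** (Matching moments). *There is an absolute integer $A\ge1$ such that, for every $d\ge3$, there are distributions $\nu_0,\nu_1$ on $\{0,\dots,d^2\}$ with the following properties. Their first $d$ moments agree, their second moments are at most $A$, and $\nu_0(0)\ge1/A$ while $\nu_1(0)=0$.*

*Proof.* Let $Z=\{i^2:0\le i\le d\}\cup\{2,3,5\}$. For $z\in Z$, let $\psi(z)$ be proportional to $\prod_{z'\in Z\setminus\{z\}}(z'-z)^{-1}$, with $\psi(0)=1$. By Lagrange interpolation, $\sum_z\psi(z)P(z)=0$ for every polynomial $P$ of degree at most $|Z|-2$.

For $1\le i\le d$,
$$|\psi(i^2)|=\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\cdot\frac{30}{|(i^2-2)(i^2-3)(i^2-5)|}=O(i^{-6}).$$
For $z\in\{2,3,5\}$,
$$|\psi(z)|=O(1)\prod_{i=1}^d\frac{i^2}{|i^2-z|}=O(1),$$
because the infinite product converges. Hence $\sum_z(1+z^2)|\psi(z)|\le A$ for an absolute $A$.

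The positive and negative parts of $\psi$ have the same total mass, which lies in $[1,A]$. Normalize them to obtain $\nu_0$ and $\nu_1$, respectively. □

*Proof of Theorem 5.1.* Let $n$ be large, $d=\lceil3\ln n\rceil$, and $s=d^2$.

*The instances.* Take a tripartite graph on $\lfloor n/4\rfloor$ vertices with $\Omega(\mathrm{rs}(n))$ triangles and each edge in exactly one triangle. Split its first and third parts into $s$ nearly equal groups each. Keep the pair of groups supporting the most triangles, together with the middle part, and keep only the edges of those triangles. Their number $T$ satisfies
$$T=\Omega(\mathrm{rs}(n)/s^2),\qquad T=O(n^2/s^2).$$
Replace each vertex $v$ in the two chosen groups by copies $(v,i)$, for $i\in\mathbb Z_s$. This uses at most $3n/4+2s$ vertices in total, leaving at least $n/5$ spare.

Under hypothesis $\theta\in\{0,1\}$, build a block independently for each triangle $abc$.

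- Add the positive edges $(a,i)b$ and $b(c,i)$ for all $i\in\mathbb Z_s$.
- Draw $X\sim\nu_\theta$ and a uniform $X$-element set $D\subseteq\mathbb Z_s$. Add the negative edges $(a,i)(c,i+l)$ for all $i\in\mathbb Z_s$ and $l\in D$.

To hide the information carried by $W$, fix $U=10^4AT$ disjoint bundles of $s$ pairs on the spare vertices. There is room because $sU=O(n^2/s)$. Include each bundle independently with probability $1/2$, as negative edges. These edges lie in no bad cycle and do not affect the LP value.

*The LP gap.* If $\theta=1$, every block contains $s$ edge-disjoint bad triangles. Thus $\mathrm{LP}(G)\ge sT$.

If $\theta=0$, then with probability $1-o(1)$ at least $T/(2A)$ blocks have $X=0$. Give their positive edges length $1/4$, and give all other positive edges length $1/2$. The endpoints of a negative edge in a block have exactly one positive two-edge path. It lies in that block and has length $1$. Every other positive path between them has at least four edges. Hence
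$$\mathrm{LP}(G)\le sT\left(1-\frac1{4A}\right).$$

Under both hypotheses $W\ge2sT$. By Chebyshev's inequality, $W\le A'sT$ with probability $1-o(1)$, for an absolute $A'$. Set $\varepsilon_0=1/(10AA')$. The assumed estimator then identifies $\theta$ with probability at least $2/3-o(1)$ under each hypothesis.

*Indistinguishability.* Mark every vertex pair independently with probability $p=d/(e^2s^2)$. Reveal whether each marked pair is absent, positive, or negative.

A block has $s^2$ candidate negative pairs. The probability that at least $d$ of them are marked is at most $(es^2p/d)^d\le n^{-3}$. A bundle receives a mark with probability at most $sp=o(1)$. So, with probability $1-o(1)$, every block has fewer than $d$ marked candidates and at least $U/2$ bundles are unmarked. Fix such a marking.

For $r\le d$, any $r$ specified shifts all belong to $D$ with probability $\mathbb E\binom Xr/\binom sr$. This is the same under both hypotheses. By inclusion–exclusion and independence across blocks, the revealed data have the same law under both.

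It remains to account for $W$. Write
$$W/s=2T+S+Y_0+Y.$$
Here $S$ is the sum of the block variables $X$, and $Y_0$ counts the included bundles that have a mark. The variable $Y\sim\mathrm{Bin}(U',1/2)$ counts the included unmarked bundles, where $U'\ge U/2$. The revealed data determine $Y_0$, and $Y$ is independent of those data and of $S$.

Shifting $Y$ by one changes its law in total variation by its largest point mass, which is at most $1/\sqrt{U'}$. Replacing $S$ by the constant $\lfloor T\,\mathbb EX\rfloor$ therefore changes the joint law of the data and $W$ by at most
$$\frac{\sqrt{AT}+1}{\sqrt{U/2}}<\frac1{50}.$$
After this replacement, the two hypotheses give identical laws. The original laws of the marking, the data, and $W$ thus have total variation distance at most $1/25+o(1)$.

*Simulating the sample.* With probability $1-o(1)$, at least $psT$ edges of $G$ are marked. Given $G$ and their number, they form a uniform subset of $E$.

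Suppose $m\le psT$. Draw $m$ independent uniform labels from $[W]$, and assign distinct random marked edges to the distinct labels. This produces exactly $m$ independent uniform edges of $G$. The estimator would then distinguish the hypotheses with advantage $1/3-o(1)$, contradicting the total variation bound. Therefore
$$m>psT=\Omega\!\left(\frac{d\,\mathrm{rs}(n)}{s^3}\right)=\Omega\!\left(\frac{\mathrm{rs}(n)}{\log^5n}\right).\qquad\square$$
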